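# Maximum-likelihood decoding of cos² channel representations from a single scalar product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel representations encode a feature value by the responses of overlapping tuning curves. For cos² curves with overlap three, under independent Gaussian noise of equal variance, Felsberg, Öfjäll, and Lenz (2015) obtained the maximum-likelihood estimate in closed form. We give a short proof of their theorem, including the window selection and the clipping of the estimate. The proof shows that their window score is, up to a constant factor, the maximum of one scalar product over an interval. It holds for three or more channels, bounded and periodic domains, arbitrary real coefficients, and known or unknown non-negative amplitude. On periodic domains, the clipping turns out to be unnecessary. We also give short proofs of their four accompanying theorems, with the hypotheses made explicit. One of these, the uniqueness of the cos² kernel, does not follow from the two norm constraints alone, and we prove it under an additional isometry condition.

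**Keywords:** channel representations, population codes, decoding, maximum likelihood, template matching, bias

## 1. Introduction

This paper concerns the recovery of a value from its channel representation. A *channel representation* (Granlund, 2000) stores a measurement, such as a local orientation, as the responses of regularly spaced tuning curves. Its counterpart in computational neuroscience is the *population code* (Zemel et al., 1998).

For cos² tuning curves, three neighboring coefficients are decoded by taking the phase of a complex sum (Forssén, 2004). With more than three channels, one must first decide which three to use. Felsberg et al. (2015, Theorem 2.4) identified the *window* that has maximum likelihood, together with the estimate within that window. This is the central decoding result of their paper, and we call it the main theorem.

Felsberg et al. describe decoding geometrically. Noise-free windows lie on a cone, decoding is related to finding a closest point on that cone, and invariance is expressed by Lorentz transformations. Their proofs appear in a separate supplement that was not available to us, so our comparisons refer to the approach set out in their article. We know of no other proof of the main theorem.

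Our proof uses *template matching* instead: among templates of equal norm, the most likely one under white Gaussian noise has the largest scalar product with the data. This principle is classical, and it is familiar for population codes (Pouget et al., 1998; van Rossum et al., n.d.). The special role of cosine tuning for vector readout is also well known (Salinas and Abbott, 1994), as is the constant norm of cos² channel vectors (Forssén, 2004). Our point is that these ideas already yield the whole window selection rule. The paper makes three contributions.

- The main theorem is stated in Section 2.3 and proved from the definitions in Section 3.1.
- On periodic domains, the optimal window is shown to be centered at a local maximum of the coefficients, so that no clipping occurs (Section 3.2).
- The theorems on minimal kernels, invariant updates, and recurrent readout are stated with explicit hypotheses (Sections 2.1, 2.2, and 2.4) and proved without group theory.

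Theorems 2.1–2.5 are numbered as in Felsberg et al. (2015). The four accompanying theorems are proved in the Supplementary Material below. The proof of the main theorem uses none of them.

## 2. Materials and Methods

### 2.1. Encoding and Minimal Channel Bases

Put $\omega=2\pi/3$. The cos² kernel is

$$
b(x)=\tfrac23\cos^2(\pi x/3)=\tfrac13(1+\cos\omega x)\quad\text{for }|x|\le\tfrac32, \tag{1}
$$

and $b(x)=0$ elsewhere. For $n\ge3$ channels, the vector $\mathbf b(x)$ has components $b_j(x)=b(x-j)$, $j=0,\dots,n-1$. We consider two measurement spaces $\mathcal M$, each with a set $J$ of window centers.

- *Bounded domain:* $\mathcal M=[\frac12,n-\frac32]$ and $J=\{1,\dots,n-2\}$.
- *Periodic domain:* $\mathcal M=\mathbb R/n\mathbb Z$ and $J=\mathbb Z/n\mathbb Z$. Here $x-j$ means a representative of least modulus.

In both cases, $\mathcal M$ is the union of the *cells* $[j-\frac12,j+\frac12]$, $j\in J$. For $|t|\le\frac12$, we have

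$$
b_{j+k}(j+t)=\tfrac13\bigl(1+\cos\omega(k-t)\bigr),\qquad k=-1,0,1, \tag{2}
$$

and all other components of $\mathbf b(j+t)$ vanish.

Two theorems explain this choice of kernel. Call $g:\mathbb R\to[0,\infty)$ *admissible* if it is continuous, has compact support, and satisfies $\sum_{j\in\mathbb Z}g(x-j)=1$ and $\sum_{j\in\mathbb Z}g(x-j)^2=\nu$ for a constant $\nu$ and all $x$. Its *overlap* is the largest number of non-zero terms in these sums.

**Theorem 2.1.** *(Minimum overlap)* The smallest overlap of an admissible kernel is 3. Every admissible kernel with overlap 3 has squared norm $\nu=\frac12$.

**Theorem 2.2.** *(Kernels with minimum overlap)* Let $g$ be even and non-increasing in $|x|$. Then $g$ is admissible with overlap 3 iff $g=b\circ\phi$ for a continuous, odd, non-decreasing $\phi$ with $\phi(x+1)=\phi(x)+1$. Among these kernels, $b$ is the only one for which $\sum_jg(t-j)g(t'-j)$ depends only on $t-t'$ for $t,t'\in[-\frac12,\frac12]$.

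The last condition is a precise form of the isometry that Felsberg et al. discuss informally. It cannot be dropped: $\phi(x)=x+\sin(2\pi x)/(4\pi)$ gives a different kernel with the same support, symmetry, monotonicity, and norms as $b$.

### 2.2. Decoding Three Channels

For $\mathbf c\in\mathbb R^n$ and $j\in J$, define $r_1(j)\ge0$, $\alpha_j\in(-\pi,\pi]$, and $r_2(j)$ by

$$
r_1(j)\,e^{i\alpha_j}=\sqrt{\tfrac23}\sum_{k=-1}^{1}c_{j+k}\,e^{i\omega k},
\qquad
\sqrt2\,r_2(j)=\sqrt{\tfrac23}\sum_{k=-1}^{1}c_{j+k}, \tag{3}
$$

with $\alpha_j=0$ if $r_1(j)=0$. These are the quantities $r_1(j)$, $\alpha(\mathbf c_j)$, and $r_2(j)$ of Felsberg et al. (2015). Their phase offset $-2\pi/3$ is absorbed by counting $k$ from the window center, and we have fixed the branch of the angle.

Equation (3) is a three-point Fourier transform. Inversion and Parseval's identity read

$$
\sqrt3\,c_{j+k}=r_2(j)+\sqrt2\,r_1(j)\cos(\alpha_j-\omega k),
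\qquad
\sum_{k=-1}^1c_{j+k}^2=r_1(j)^2+r_2(j)^2. \tag{4}
$$

In particular, $c_{j-1}\le c_j\ge c_{j+1}$ iff $|\alpha_j|\le\pi/3$. Both conditions say that $\alpha_j$ is at least as close to $0$ on the circle as it is to $\pm\omega$.

For three periodic channels, put $z(\mathbf c)=\sum_{m=0}^2c_me^{i\omega m}$. The decoded value is $\omega^{-1}\arg z(\mathbf c)$, and an unbiased update must leave it unchanged.

**Theorem 2.3.** *(Invariant updates)* Let $\mathbf c,\mathbf v\in\mathbb R^3$ and $z(\mathbf c)\ne0$. The derivative of the decoded value at $\mathbf c$ in direction $\mathbf v$ vanishes iff

$$
(c_0-c_1)v_2+(c_2-c_0)v_1+(c_1-c_2)v_0=0. \tag{5}
$$

### 2.3. Window Selection by Maximum Likelihood

Let the observed vector be

$$
\mathbf c=a\,\mathbf b(x)+\boldsymbol\eta,\qquad x\in\mathcal M, \tag{6}
$$

where the components of $\boldsymbol\eta$ are independent, centered Gaussian variables with a common variance $\sigma^2>0$. The amplitude $a$ is the weight of the measurement, and $a=1$ is the unweighted case.

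**Theorem 2.4.** *(Maximum-likelihood decoding; Felsberg et al., 2015)* Assume model (6) with $a>0$ on either domain, and let $\mathbf c\in\mathbb R^n$. The cells that contain a maximizer of the likelihood are exactly those with index

$$
\hat\jmath\in\arg\max_{j\in J}\ \bigl(\tilde r_1(j)+\sqrt2\,r_2(j)\bigr), \tag{7}
$$

where

$$
\tilde r_1(j)=\begin{cases}r_1(j)&\text{if }|\alpha_j|\le\pi/3,\\ r_1(j)\cos(|\alpha_j|-\pi/3)&\text{otherwise.}\end{cases} \tag{8}
$$

For each such index, a maximum-likelihood estimate is

$$
\hat x=\hat\jmath+\max\bigl(\min(\alpha_{\hat\jmath}/\omega,\tfrac12),-\tfrac12\bigr). \tag{9}
$$

The same $\hat x$ is optimal if $a\ge0$ is unknown and estimated jointly with $x$.

### 2.4. The Recurrent Scheme for Population Codes

The network of Denève et al. (1999) iterates the map $\mathbf o\mapsto F(\mathbf o)$ given by

$$
F(\mathbf o)_m=\frac{u_m^2}{S+\mu\|\mathbf u\|^2},\qquad \mathbf u=\mathbf A\mathbf o, \tag{10}
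$$

with $S>0$ and $\mu\ge0$. Like Felsberg et al., we consider three channels and a real circulant matrix $\mathbf A$.

**Theorem 2.5.** *(Bias of the recurrent scheme)* Let $U$ be a non-empty, relatively open subset of the plane $o_0+o_1+o_2=1$. Equation (5) holds with $\mathbf c=\mathbf o$ and $\mathbf v=F(\mathbf o)-\mathbf o$ for all $\mathbf o\in U$ iff all entries of $\mathbf A$ equal one number $\gamma$. In that case, $F$ also preserves the coefficient sum on $U$ iff $\mu<1$ and $\gamma=\pm\sqrt{S/(3(1-\mu))}$.

The sign of $\gamma$ does not affect $F$.

## 3. Results

### 3.1. Proof of the Main Theorem

*The likelihood increases with $\mathbf c^\top\mathbf b(x)$.* We have $(1+\cos\theta)^2=\frac32+2\cos\theta+\frac12\cos2\theta$, and both cosines sum to zero over three angles spaced by $\omega$. Hence (2) gives $\|\mathbf b(x)\|^2=\frac12$, and

$$
\|\mathbf c-a\mathbf b(x)\|^2=\|\mathbf c\|^2+\tfrac12a^2-2a\,\mathbf c^\top\mathbf b(x). \tag{11}
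$$

The likelihood is proportional to $\exp(-\|\mathbf c-a\mathbf b(x)\|^2/2\sigma^2)$. For every $a>0$, it therefore has the same maximizers as $\mathbf c^\top\mathbf b(x)$.

*On each cell, this scalar product is a sinusoid.* By (2) and (3), for $|t|\le\frac12$,

$$
\sqrt6\;\mathbf c^\top\mathbf b(j+t)
=\sqrt{\tfrac23}\sum_{k=-1}^1c_{j+k}\bigl(1+\operatorname{Re}e^{i\omega(k-t)}\bigr)
=\sqrt2\,r_2(j)+r_1(j)\cos(\alpha_j-\omega t). \tag{12}
$$

*The maximum of the sinusoid is the window score.* The angle $\omega t$ ranges over the arc $[-\pi/3,\pi/3]$, and the cosine is largest at a point of this arc nearest to $\alpha_j$. Since $|\alpha_j|\le\pi$, clipping $\alpha_j$ to the arc gives such a point, at distance $\max(|\alpha_j|-\pi/3,0)$. So the maximum of (12) on cell $j$ is $\sqrt2\,r_2(j)+\tilde r_1(j)$. The cells cover $\mathcal M$, and choosing the best one gives (7) and (9).

Finally, $\hat x$ minimizes (11) for all $a\ge0$ at once. It is thus jointly optimal with $\hat a=2\max(\mathbf c^\top\mathbf b(\hat x),0)$. ∎

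### 3.2. Decoding without Clipping

Felsberg et al. list local maxima of the coefficients among the earlier criteria for choosing a window. Identity (12) connects that criterion to maximum likelihood.

**Corollary 3.1.** *(Periodic domains)* On a periodic domain, every maximizer of (7) satisfies $c_{j-1}\le c_j\ge c_{j+1}$. It therefore suffices to maximize $r_1(j)+\sqrt2\,r_2(j)$ over these local maxima and to set $\hat x=\hat\jmath+\alpha_{\hat\jmath}/\omega$.

*Proof.* Let $j$ maximize (7), so that some $j+t$ with $|t|\le\frac12$ maximizes $\mathbf c^\top\mathbf b$ on $\mathcal M$. Since $b'(\pm\frac32)=0$, this function is differentiable on the whole circle, and its derivative vanishes at $j+t$.

If $r_1(j)>0$, then (12) gives $\cos(\alpha_j-\omega t)=\pm1$. The value $-1$ would make $j+t$ the strict minimum on its cell, so $\alpha_j=\omega t$. If $r_1(j)=0$, then $\alpha_j=0$. In both cases $|\alpha_j|\le\pi/3$. By (4), this inequality characterizes the local maxima, and wherever it holds, $\tilde r_1(j)=r_1(j)$ and the clipping is inactive. ∎

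For example, take $\mathbf c=(2,8,2,0,4,5,4,0)^\top$. Its local maxima are at $j=1$ and $j=5$, with scores $18\sqrt{2/3}$ and $14\sqrt{2/3}$. Hence $\hat x=1$, whereas maximizing $r_2$ alone would select $j=5$.

## 4. Discussion

The main theorem follows from the two identities (11) and (12). Working with the scalar product avoids three tasks that arise when decoding is treated as a distance problem on a cone:

1. Residuals of different windows are comparable only after the coefficients outside each window have been accounted for. In (11), all coefficients enter through the common term $\|\mathbf c\|^2$.
2. Projection onto a cone optimizes amplitude and value together. In (11), the best value is visibly independent of the amplitude.
3. The closest point may lie on the curved surface, on a boundary ray of the valid sector, or at the apex. In (12), it only remains to clip an angle to an arc.

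The proof also explains the form of the score. The terms $\sqrt2\,r_2$ and $r_1$ are the offset and the amplitude of one sinusoid, and the second case of (8) arises from evaluating that sinusoid at the edge of the cell.

Theorem 2.4 identifies the maximizer of the likelihood under model (6). We make no claim about its expected value, or about correlated or signal-dependent noise.

## Supplementary Material

### Proof of Theorem 2.1

The kernel $b$ is admissible with overlap 3, by (2) and the norm computation in Section 3.1.

For any admissible $g$ and any $x$, we have $\nu\le\max_jg(x-j)$. Suppose $\nu>\frac12$. Then $g$ exceeds $\frac12$ somewhere, so by continuity $g(x)=\frac12$ for some $x$. At this $x$ the largest term is $\frac12$, a contradiction. Thus $\nu\le\frac12$.

If at some $x$ at most two terms $p$ and $1-p$ are non-zero, then $\nu=\frac12+2(p-\frac12)^2$, which forces $\nu=p=\frac12$. With overlap at most 2, the range of $g$ would therefore be $\{0,\frac12\}$, contradicting continuity.

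With overlap 3, let $x_0=\sup\{x:g(x)>0\}$, so that $g(x_0)=0$. If three shifts of $g$ were non-zero at $x_0$, four would be non-zero at some nearby point. So at most two are, and $\nu=\frac12$. ∎

### Proof of Theorem 2.2

If $g=b\circ\phi$, then $g(x-j)=b(\phi(x)-j)$, so $g$ inherits both sums and the overlap from $b$. It is continuous, and its support is compact because $\phi(x)-x$ is bounded.

Conversely, let $g$ be admissible with overlap 3. Then $g(\frac32)=0$, since otherwise four terms are non-zero at $x=\frac12$. Hence $g(\frac12)=\frac12$, and for $|t|\le\frac12$ the window $(g(t+1),g(t),g(t-1))$ contains all non-zero terms.

By Theorem 2.1 and (4), this window has $r_2=1/\sqrt3$ and $r_1=1/\sqrt6$. Its middle entry is largest, so its angle is $\omega\phi(t)$ for a continuous $\phi$ with values in $[-\frac12,\frac12]$. Equation (4) now reads

$$
g(t-k)=b(\phi(t)-k),\qquad k=-1,0,1.
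$$

Replacing $t$ by $-t$ reverses the window, so $\phi$ is odd. The window at $t=\frac12$ is $(0,\frac12,\frac12)$, so $\phi(\frac12)=\frac12$. Since $g(t-1)$ is non-decreasing in $t$ and $b$ is strictly increasing on $[-\frac32,-\frac12]$, the function $\phi$ is non-decreasing. Extending it by $\phi(x+1)=\phi(x)+1$ gives $g=b\circ\phi$.

For the last assertion, (12) yields

$$
\sum_jg(t-j)g(t'-j)=\tfrac13+\tfrac16\cos\omega\bigl(\phi(t)-\phi(t')\bigr).
$$

For $t\ge t'$ the angle lies in $[0,\omega]$, where the cosine is injective. The isometry condition thus says that $\phi(t)-\phi(t')$ depends only on $t-t'$, which is true for the identity. Conversely, if it holds, $\phi$ increases by $1/N$ on each of $N$ equal parts of the cell. Hence $\phi(t)=t$ at all rational points, and everywhere by continuity. ∎

### Proof of Theorem 2.3

Since $z$ is linear, the derivative of $\arg z$ at $\mathbf c$ in direction $\mathbf v$ is $\operatorname{Im}\bigl(\overline{z(\mathbf c)}\,z(\mathbf v)\bigr)/|z(\mathbf c)|^2$. With indices modulo 3,

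$$
\operatorname{Im}\bigl(\overline{z(\mathbf c)}\,z(\mathbf v)\bigr)
=\sum_{l,m}c_lv_m\sin\omega(m-l)
=-\tfrac{\sqrt3}{2}\sum_m(c_{m+1}-c_{m-1})v_m. \tag{13}
$$

The last sum is the left-hand side of (5). ∎

### Proof of Theorem 2.5

Let $\mathbf a$ be the first column of $\mathbf A$, and put $s=\sum_ma_m$, $\lambda=z(\mathbf a)$, and $\zeta=z(\mathbf o)$. Since $\mathbf A$ is circulant, $\sum_mu_m=s$ and $z(\mathbf u)=\lambda\zeta$. Fourier inversion gives

$$
3u_m=s+\lambda\zeta e^{-i\omega m}+\overline{\lambda\zeta}\,e^{i\omega m}.
$$

Squaring and using $e^{3i\omega}=1$, we obtain

$$
3\sum_mu_m^2e^{i\omega m}=2s\lambda\zeta+\bar\lambda^2\bar\zeta^2.
$$

By (13), constraint (5) says that $\bar\zeta\,z(F(\mathbf o))$ is real. The denominator in (10) is positive, so for $\zeta=\rho e^{i\theta}$ with $\rho>0$ this is equivalent to

$$
2s\operatorname{Im}\lambda+\rho\operatorname{Im}\bigl(\bar\lambda^2e^{-3i\theta}\bigr)=0.
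$$

The set $z(U)$ is open in $\mathbb C$. If the constraint holds on $U$, this equation therefore holds for a fixed $\rho>0$ and an interval of angles $\theta$. A sinusoid of amplitude $\rho|\lambda|^2$ is constant on an interval only if $\lambda=0$, which means $a_0=a_1=a_2=\gamma$.

Conversely, for such a matrix every component of $F(\mathbf o)$ equals $\gamma^2/(S+3\mu\gamma^2)$. Then $z(F(\mathbf o))=0$, so (5) holds. The components sum to 1 iff $3\gamma^2(1-\mu)=S$. ∎

## References

Denève, S., Latham, P. E., and Pouget, A. (1999). Reading population codes: a neural implementation of ideal observers. *Nat. Neurosci.* 2, 740–745.

Felsberg, M., Öfjäll, K., and Lenz, R. (2015). Unbiased decoding of biologically motivated visual feature descriptors. *Front. Robot. AI* 2:20. doi:10.3389/frobt.2015.00020

Forssén, P.-E. (2004). *Low and Medium Level Vision using Channel Representations.* Ph.D. thesis, Linköping University, Sweden.

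Granlund, G. H. (2000). "An associative perception-action structure using a localized space variant information representation," in *Proc. Int. Workshop on Algebraic Frames for the Perception-Action Cycle* (Heidelberg: Springer).

Pouget, A., Zhang, K., Denève, S., and Latham, P. E. (1998). Statistically efficient estimation using population coding. *Neural Comput.* 10, 373–401.

Salinas, E., and Abbott, L. F. (1994). Vector reconstruction from firing rates. *J. Comput. Neurosci.* 1, 89–107.

van Rossum, M. C. W., Renart, A., Nelson, S. B., Wang, X.-J., and Turrigiano, G. G. (n.d.). *Reading out population codes with a matched filter.* Manuscript, Edinburgh Research Archive.

Zemel, R. S., Dayan, P., and Pouget, A. (1998). Probabilistic interpretation of population codes. *Neural Comput.* 10, 403–430.
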